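\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SigS}{\mathscr{S}}
\newcommand{\Ac}{A\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QED}{\textit{Q.E.D.}}
\title{Optimal Lipschitz Learning for Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a robust hypothesis, trained on finitely many signals, can recover a Lipschitz set of signals from their observations. If the set has Lipschitz constant $\omega$ and an observation is at distance $d$ from the training observations, Kirszbraun's extension theorem gives an $\omega$-Lipschitz hypothesis with error at most $2\omega d$. We reduce the error to $\frac{2}{\sqrt3}\omega d$ in all dimensions and prove that this constant is optimal. More generally, we find the optimal constant for $\Lambda\omega$-Lipschitz hypotheses, for every $\Lambda\ge1$, and we allow sets that are only approximately Lipschitz. Going below the optimal constant can require exponentially more training signals, even if they are selected adaptively. For linear observations we obtain a sharp bound for recoveries that reproduce the observations exactly.
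\end{abstract}

\section{Introduction}\label{intro}

In compressive sensing, communications and imaging, a signal $x\in\R^N$ has to be found from an observation $y=\Ac x\in\R^M$, and the map from $y$ to $x$ is often learned from examples. Jiang, Ahn and Wang \cite{jaw} proved that a set of signals admits a robust learned recovery exactly when $A$ has a Lipschitz inverse on the set. The proof of their main theorem is quantitative. If the inverse is $\omega$-Lipschitz, it builds from a finite training set an $\omega\sqrt N$-Lipschitz hypothesis with error at most $(1+\sqrt N)\omega d$, where $d$ is the distance from $y$ to the training observations. They remark that the factor $\sqrt N$ in the Lipschitz constant can be removed. Indeed, Kirszbraun's theorem \cite{kirszbraun} gives an $\omega$-Lipschitz hypothesis with error at most $2\omega d$. The nearest neighbor rule has error at most $\omega d$, but it is discontinuous.

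This paper determines how much accuracy has to be given up for robustness. For every $\Lambda\ge1$ we find the smallest constant $\kappa(\Lambda)$ such that every training set yields a $\Lambda\omega$-Lipschitz hypothesis with error at most $\kappa(\Lambda)\omega d$ (Theorems~1 and~2). It is an explicit algebraic function of $\Lambda$, with
\[
\kappa(1)=\frac{2}{\sqrt3}\approx1.1547,\qquad \kappa(2)\approx1.0128,\qquad \kappa(\Lambda)>1\ \text{ for all }\Lambda .
\]
If the Lipschitz condition holds only up to a defect $\delta$, the optimal bound is $\sqrt{\kappa(\Lambda)^2\omega^2d^2+\delta^2}$.

The constant matters because the number of training signals is a covering number, in which it is raised to the power of the dimension. When covering numbers at radius $h$ scale as $h^{-m}$, replacing $2$ by $2/\sqrt3$ divides the sample bound by $3^{m/2}$. In the other direction, Theorem~2 exhibits problems on which any constant below $\kappa(\Lambda)$ costs a factor $e^{cM}$ in training signals. Robust recovery can therefore need exponentially more data than nearest neighbor recovery of the same precision.

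The proofs are collected in the Appendix.

\section{Related Work}\label{related}

For scalar targets, robustness costs nothing. The midpoint of the McShane and Whitney extensions is $\omega$-Lipschitz and has error at most $\omega d$ \cite{sukharev,beliakov}; see \cite{hong} for a recent version with noisy labels. This construction uses the order of the real line, and applying it to each coordinate of a vector loses a factor $\sqrt N$.

For vector targets, the basic tool is Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant \cite{kirszbraun,valentine}. Specifically, \cite{alm} gives a formula for an extension, \cite{bateni} writes it as a quadratic program, \cite{zaichyk} develops algorithms for regression, and \cite{murari} uses the formula to prove that several families of $1$-Lipschitz networks are universal. The best error bound known to us for these extensions in arbitrary dimension is $2\omega d$, which is used, for example, in the proof of \cite[Proposition~2.1]{murari}. It is an instance of the factor two that interpolatory algorithms may lose in optimal recovery \cite{krieg}. Extensions that stay close to one given Lipschitz map are studied in \cite{ciosmak}. Our work departs from these in two respects: 1) we select one extension that is close to all the other extensions simultaneously, and 2) we prove matching lower bounds for every Lipschitz constant allowed to the hypothesis.

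Our upper bound uses the duality between Lipschitz extension and reversible Markov chains, which is due to Ball \cite{ball}; see also \cite{mendelnaor}. The quadratic function in Eq.~\eqref{defQ} comes from the classical proofs of Kirszbraun's theorem. The new step is to average the labels with the inverse square root of $I+L$, where $L$ is the graph Laplacian supplied by duality. With this kernel the labels cancel exactly, and a scalar inequality remains. Our lower bound places many copies of a two-point example on a linear code, which is obtained by the usual random parity-check argument of Gilbert--Varshamov type.

\section{Lipschitz Learning from a Training Set}\label{lipschitz}

\textbf{Problem Definition.}
We keep the notation of \cite{jaw}. An operator $A:\R^N\to\R^M$, not necessarily linear, maps a signal $x$ to its observation $\Ac x$. Norms are Euclidean. A training set is a nonempty finite subset $\Omega$ of an unknown set of signals $\SigS$, given together with its observations. We write
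\[
d_\Omega(y)\triangleq\min_{x\in\Omega}\|y-\Ac x\| .
\]
A hypothesis is a map $G:\R^M\to\R^N$; its computation is discussed in Section~\ref{comparison}. The task is to choose a hypothesis with a prescribed Lipschitz constant, using $\Omega$ but not $\SigS$, so that $G(\Ac x)$ is close to $x$ for all $x\in\SigS$.

\medskip
\textbf{Definition 1.}
For $\omega>0$ and $\delta\ge0$, a set $\SigS\subseteq\R^N$ is $(A^{-1},\omega,\delta)$-Lipschitz if
\begin{equation}
\|x-x'\|^2\le\omega^2\|\Ac x-\Ac x'\|^2+\delta^2\quad\text{for all }x,x'\in\SigS .
\label{lipset}
\end{equation}

For $\delta=0$ these are the $(A^{-1},\omega)$-Lipschitz sets of \cite{jaw}. For $\delta>0$ the operator need not be injective on $\SigS$. The definition also covers the condition that \cite[Corollary~1]{jaw} shows to be necessary for recovery with a fixed precision.

\medskip
\textbf{Property 1.}
Suppose that $\|x-x'\|\le2\epsilon+\omega_0\|\Ac x-\Ac x'\|$ on $\SigS$. Then for every $\omega>\omega_0$, the set $\SigS$ is $(A^{-1},\omega,\delta)$-Lipschitz with $\delta=2\epsilon/\sqrt{1-\omega_0^2/\omega^2}$.

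\medskip
\textbf{Definition 2.}
For $\Lambda\ge1$, define $q=q(\Lambda)\in\big(\frac{\sqrt5-1}{2},1\big]$ and $\kappa(\Lambda)$ by
\begin{equation}
\Lambda^2(q^2+q-1)=q^3,\qquad \kappa(\Lambda)\triangleq\frac{1+q}{\sqrt{2+q}} .
\label{kappa}
\end{equation}

\textbf{Property 2.}
The function $\kappa$ is well defined, continuous and decreasing. It satisfies $\kappa(1)=2/\sqrt3$ and $1<\kappa(\Lambda)^2\le1+1/(3\Lambda^2)$. Moreover, for all $p\in(0,1]$ and $z,v\in\R$,
\begin{equation}
z^2+v^2-2pzv\le\kappa(\Lambda)^2(z-v)^2+\Lambda^2(p^{-2}-1)z^2 .
\label{scalar}
\end{equation}

The following example shows how this constant arises.

\textbf{Example.}
Let $\Lambda>1$, so that $q=q(\Lambda)<1$, and put
\begin{equation}
t\triangleq q^2+q-1,\quad a\triangleq\sqrt{qt},\quad \xi\triangleq\sqrt{t/q},\quad
\zeta\triangleq\sqrt{(1-t)^2-(\xi-a)^2}.
\label{params}
\end{equation}
Since $0<t<q<1$, we have $t<a<\xi<1$ and $2a\le1+t$. In particular $\zeta$ is real. From $a\xi=t$ we get
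\begin{equation}
(\xi-a)^2+\zeta^2=(1-t)^2,\qquad(\xi+a)^2+\zeta^2=(1+t)^2 .
\label{rim}
\end{equation}
Label the points $\pm1\in\R$ by $(\pm a,0)\in\R^2$. By \eqref{rim}, for any signs $\sigma,s$, the labeling remains $1$-Lipschitz if we add the single point $\sigma t$ with label $(\sigma\xi,s\zeta)$.

A $\Lambda$-Lipschitz map $H=(H_1,H_2)$ cannot be close to all four alternatives. Since $H_1(t)-H_1(-t)\le2\Lambda t$, there is a sign $\sigma$ with $\sigma H_1(\sigma t)\le\Lambda t$. There is then a sign $s$ with $sH_2(\sigma t)\le0$. Now $\Lambda t=q^2\xi<\xi$, $a=q\xi$ and $1-t=(1-q)(2+q)$. So the squared distance from $H(\sigma t)$ to $(\sigma\xi,s\zeta)$ is at least
\begin{equation}
(\xi-\Lambda t)^2+\zeta^2=(1-t)^2+t(1-q)^2(2+q)=\Big(1+\frac{t}{2+q}\Big)(1-t)^2=\kappa(\Lambda)^2(1-t)^2 .
\label{gap}
\end{equation}
Here $1-t$ is the distance from $\sigma t$ to the labeled points.

\section{Characterization of the Optimal Recovery Error}\label{characterization}

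In this section we show that the Example is the worst case, whatever the dimensions and the number of training signals.

Our hypotheses are weighted averages of the training signals. Given pairs $(y^i,x^i)\in\R^M\times\R^N$, $i=1,\dots,n$, let $\Delta$ be the simplex of probability vectors in $\R^n$. For $\lambda\in\Delta$ define
\begin{equation}
\bar x(\lambda)\triangleq\sum_i\lambda_ix^i,\qquad
Q(y,\lambda)\triangleq\|\bar x(\lambda)\|^2+\sum_i\lambda_i\big(\omega^2\|y-y^i\|^2-\|x^i\|^2\big).
\label{defQ}
\end{equation}
The function $Q$ is convex in $\lambda$. Expanding the squares gives, for all $x$ and $y$,
\begin{equation}
\|\bar x(\lambda)-x\|^2=Q(y,\lambda)+\sum_i\lambda_i\big(\|x-x^i\|^2-\omega^2\|y-y^i\|^2\big).
\label{identity}
\end{equation}
Thus $Q$ controls the error without reference to the unknown signal. The difficulty is to keep $Q$ small while the average moves in a Lipschitz manner.

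\medskip
\textbf{Lemma 1.}
\textit{Let $(y^i,x^i)$, $i=1,\dots,n$, be arbitrary pairs, let $\omega>0$ and $\Lambda\ge1$, and put $d(y)=\min_i\|y-y^i\|$. There is a map $\lambda:\R^M\to\Delta$ such that, for all $y,y'$,}
\begin{equation}
Q(y,\lambda(y))\le\kappa(\Lambda)^2\omega^2d(y)^2,\qquad
\|\bar x(\lambda(y))-\bar x(\lambda(y'))\|^2\le\Lambda^2\omega^2\|y-y'\|^2 .
\label{program}
\end{equation}
\textit{Consequently $G(y)\triangleq\bar x(\lambda(y))$ is $\Lambda\omega$-Lipschitz, and for all $y\in\R^M$ and $x\in\R^N$,}
\begin{equation}
\|G(y)-x\|^2\le\kappa(\Lambda)^2\omega^2d(y)^2+\max_i\big(\|x-x^i\|^2-\omega^2\|y-y^i\|^2\big).
\label{oracle}
\end{equation}

Lemma~1 makes no assumption on the data. On a set satisfying \eqref{lipset} the last term is at most $\delta^2$, which gives our main result.

\medskip
\textbf{Theorem 1.}
\textit{Let $\Omega$ be a training set, $\omega>0$ and $\Lambda\ge1$. There is a $\Lambda\omega$-Lipschitz hypothesis $G$ such that, for every $\delta\ge0$ and every $(A^{-1},\omega,\delta)$-Lipschitz set $\SigS\supseteq\Omega$,}

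\hspace{10pt}\textit{(i) ~$\|G(\Ac x)-x\|\le\delta$ for all $x\in\Omega$; (Training)}

\hspace{10pt}\textit{(ii) $\|G(\Ac x)-x\|^2\le\kappa(\Lambda)^2\omega^2d_\Omega(\Ac x)^2+\delta^2$ for all $x\in\SigS$. (Recovery)}

\textit{In particular, when $\Lambda=1$ and $\delta=0$, the hypothesis is $\omega$-Lipschitz, is exact on $\Omega$, and has error at most $\frac{2}{\sqrt3}\,\omega\,d_\Omega(\Ac x)$.}

\medskip
The hypothesis does not need to know $\delta$. Noise $e$ in the observation adds at most $\Lambda\omega\|e\|$ to the error.

To count training signals, call a subset of $Y$ an $h$-net if every point of $Y$ is within distance $h$ of it. By (ii), precision $\epsilon>\delta$ is reached as soon as $\Ac\Omega$ is an $h$-net of $\Ac\SigS$, where
\[
h=\frac{\sqrt{\epsilon^2-\delta^2}}{\kappa(\Lambda)\,\omega}.
\]
In the setting of \cite{jaw}, $\delta=0$ and $\Ac\SigS\subseteq[0,1]^M$. Taking one signal from each occupied cell of a grid, as is done there, we obtain an $\omega$-Lipschitz hypothesis from at most
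\[
\Big\lceil\frac{2}{\sqrt3}\cdot\frac{\omega\sqrt M}{\epsilon}\Big\rceil^M
\quad\text{training signals, in place of}\quad
\Big\lceil(1+\sqrt N)\frac{\omega\sqrt M}{\epsilon}\Big\rceil^M .
\]

We next show that $\kappa(\Lambda)$ cannot be reduced, even by a learner with more information and many more samples. An \emph{adaptive learner} is a deterministic procedure that knows $A$, $\omega$, $\delta$ and the whole observation set $Y=\Ac\SigS$. It queries points of $Y$ one after another, receives for each a signal of $\SigS$ with that observation, and then outputs a hypothesis.

\medskip
\textbf{Theorem 2.}
\textit{Let $\Lambda\ge1$ and $0<\kappa'<\kappa(\Lambda)$. There are $c>0$ and $M_0$ with the following property. For all $M\ge1$, $N\ge M+2$, $\omega,h>0$ and $\delta\ge0$, there is a linear operator $A:\R^N\to\R^M$ such that, with $\epsilon\triangleq\sqrt{\kappa'^2\omega^2h^2+\delta^2}$:}

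\hspace{10pt}\textit{(i) There is a training set $\Omega$ of two signals such that every $\Lambda\omega$-Lipschitz hypothesis has error greater than $\epsilon$ at some signal $x$ for which $d_\Omega(Ax)=h$ and $\Omega\cup\{x\}$ is $(A^{-1},\omega,\delta)$-Lipschitz. (Optimal constant)}

\hspace{10pt}\textit{(ii) If $M\ge M_0$, there is a finite set $Y\subset\R^M$, with an $h$-net of some size $n$, such that every adaptive learner that makes at most $e^{cM}n$ queries and outputs a $\Lambda\omega$-Lipschitz hypothesis has error greater than $\epsilon$ at some signal of some $(A^{-1},\omega,\delta)$-Lipschitz set with observation set $Y$. (Exponential cost)}

\medskip
On the set $Y$ in (ii), $n$ training signals give the constant $\kappa(\Lambda)$ by Theorem~1, while $e^{cM}n$ do not give $\kappa'$. We may always take $\kappa'=1$, the constant that the nearest neighbor rule attains with $n$ signals. Hence every fixed bound $\Lambda$ on the sensitivity of the hypothesis has an exponential cost in samples.

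The same arguments give a sharp refinement of Kirszbraun's theorem.

\medskip
\textbf{Corollary 1.}
\textit{Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $E\subseteq\mathcal H_1$ nonempty, $f:E\to\mathcal H_2$ a $1$-Lipschitz map, and $\Lambda\ge1$. Then $f$ has a $\Lambda$-Lipschitz extension $G:\mathcal H_1\to\mathcal H_2$ such that}
\[
\|G(y)-F(y)\|\le\kappa(\Lambda)\operatorname{dist}(y,E)
\]
\textit{for every $y\in\mathcal H_1$ and every $1$-Lipschitz extension $F$ of $f$. The constant is optimal whenever $\dim\mathcal H_1\ge1$ and $\dim\mathcal H_2\ge2$.}

\medskip
When $A$ is linear, only the component of the signal in $\ker A$ has to be learned, as observed in \cite[Theorem~3]{jaw}. Let $A$ have rank $M$, let $A^+=A^T(AA^T)^{-1}$, and let the columns of $V_2$ be an orthonormal basis of $\ker A$. Put
\[
W\triangleq\big(\omega^2I-(AA^T)^{-1}\big)_+^{1/2},
\]
where the subscript $+$ means that negative eigenvalues are replaced by zero.

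\medskip
\textbf{Theorem 3.}
\textit{For such an $A$ and any training set $\Omega$, there is a $1$-Lipschitz map $G:\R^M\to\R^{N-M}$ such that $R(y)\triangleq A^+y+V_2G(Wy)$ has the following properties, for every $(A^{-1},\omega,\delta)$-Lipschitz set $\SigS\supseteq\Omega$:}

\hspace{10pt}\textit{(i) ~~$R$ is $\max\{\omega,\|A^+\|\}$-Lipschitz; (Robustness)}

\hspace{10pt}\textit{(ii) ~$\|R(Ax)-x\|^2\le\frac43\min_{x'\in\Omega}\|WA(x-x')\|^2+\delta^2$ for all $x\in\SigS$; (Recovery)}

\hspace{10pt}\textit{(iii) $AR(y)=y$ for all $y\in\R^M$. (Consistency)}

\textit{For every such $A$ with $N-M\ge2$ and every $\omega>\|A^+\|$, the constant $\frac43$ is optimal among all maps satisfying (i) and (iii), already for $\delta=0$.}

\medskip
Since $\|W\|\le\omega$, the bound in (ii) is at least as strong as that of Theorem~1 with $\Lambda=1$. It also reduces the input dimension of the learning problem to the rank of $W$, which is the number of singular values of $A$ larger than $1/\omega$.

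\section{Comparison with Kirszbraun Extension}\label{comparison}

Throughout this section $\delta=0$, $\Omega=\{x^1,\dots,x^n\}$ and $y^i=\Ac x^i$.

\textbf{Known extensions do not attain the optimal constant}

For an unspecified Kirszbraun extension the constant $2$ cannot be improved. The maps $y\mapsto\omega y$ and $y\mapsto-\omega y$ both extend the single pair $(0,0)$, and they differ by $2\omega\|y\|$.

For finite data, the explicit extension of \cite{alm} is given by a quadratic program (compare \cite[Lemma~D.3]{bateni} and \cite[Section~2]{murari}). With $\bar y(\lambda)=\sum_i\lambda_iy^i$, it reads
\begin{equation}
G_0(y)=\bar x(\lambda),\quad\text{where $\lambda\in\Delta$ minimizes}\quad
J(y,\lambda)\triangleq Q(y,\lambda)+\omega^2\|y-\bar y(\lambda)\|^2 .
\label{qp}
\end{equation}
Eq.~\eqref{identity} allows us to show that it is much more accurate than the general bound suggests, although it is not optimal.

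\textbf{Property 3.}
The map $G_0$ is $\omega$-Lipschitz, and $\|G_0(\Ac x)-x\|\le\frac{1+\sqrt2}{2}\,\omega\,d_\Omega(\Ac x)$ on every $(A^{-1},\omega,0)$-Lipschitz set containing $\Omega$. The constant cannot be replaced by one smaller than $6/5$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Hypothesis & Lipschitz constant & Bound on error$/(\omega d_\Omega)$\\
\midrule
Coordinatewise extension \cite{jaw} & $\omega\sqrt N$ & $1+\sqrt N$\\
Arbitrary Kirszbraun extension & $\omega$ & $2$\\
Extension of \cite{alm}, by Property 3 & $\omega$ & $(1+\sqrt2)/2\approx1.207$\\
Theorem 1 with $\Lambda=1$ & $\omega$ & $2/\sqrt3\approx1.155$ (optimal)\\
Theorem 1 & $\Lambda\omega$ & $\kappa(\Lambda)$ (optimal)\\
Nearest neighbor & discontinuous & $1$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Computing the optimal hypothesis}

Let $Z\supseteq\Ac\Omega$ be a finite subset of $\R^M$, such as a batch of observations to be decoded. Restricted to $y,y'\in Z$, Eq.~\eqref{program} is a system of convex quadratic inequalities in $n|Z|$ unknowns, which is feasible by Lemma~1. Solve it, and extend the values from $Z$ to $\R^M$ by \eqref{qp} with $\Lambda\omega$ in place of $\omega$. The result is a $\Lambda\omega$-Lipschitz hypothesis $G$ that satisfies the bound of Theorem~1 at all observations in $Z$.

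If $\Ac x$ is only within distance $r$ of a point $z\in Z$, the error bound increases by at most $(\kappa(\Lambda)+\Lambda+1)\omega r$. To see this, let $F$ be a Kirszbraun extension of the inverse of $A$ on $\SigS$. Eq.~\eqref{oracle} gives $\|G(z)-F(z)\|\le\kappa(\Lambda)\omega d_\Omega(z)$, and $G$, $F$ and $d_\Omega$ have Lipschitz constants $\Lambda\omega$, $\omega$ and $1$. Enlarging $Z$ requires no further training signals.

\section{Conclusion}

We have determined the exact trade-off between the robustness of a learned recovery and its worst-case error. It is described by one function $\kappa$, valid in all dimensions, and it holds for exactly and approximately Lipschitz sets. Unlike scalar targets, vector signals cannot in general be recovered robustly with the accuracy of the nearest neighbor rule, and closing the gap can take exponentially more data.

The sample bounds are still covering numbers, so they are small only for sets of low intrinsic dimension. Also, our computation of the optimal hypothesis has polynomial size for a given batch of observations, but a uniform guarantee may need a very large set $Z$. We do not know whether the constant $2/\sqrt3$ can be attained by a formula that, like \eqref{qp}, treats each observation separately in polynomial time.

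\section*{Appendix}

\textbf{Proof of Property 1.}
Let $\theta=\omega_0/\omega$ and $r=\|\Ac x-\Ac x'\|$. By the Cauchy--Schwarz inequality,
$\omega_0r+2\epsilon=\theta\,\omega r+\sqrt{1-\theta^2}\,\delta\le\sqrt{\omega^2r^2+\delta^2}$. \QED

\medskip
\textbf{Proof of Property 2.}
The function $(q^2+q-1)/q^3$ has derivative $(1-q)(q+3)/q^4$, so it increases strictly from $0$ to $1$ on $[\frac{\sqrt5-1}{2},1]$. Hence $q(\Lambda)$ is well defined, continuous and decreasing, with $q(1)=1$. As $(1+q)/\sqrt{2+q}$ increases with $q$, the function $\kappa$ is continuous and decreasing, with $\kappa(1)=2/\sqrt3$. Furthermore,
\begin{equation}
k\triangleq\kappa(\Lambda)^2-1=\frac{q^2+q-1}{2+q}>0,\qquad
k\Lambda^2=\frac{q^3}{2+q}\le\frac13,\qquad
1+2k=\frac{3q+2q^2}{2+q}.
\label{kvalues}
\end{equation}
Put $e=v-z$. The right side of \eqref{scalar} minus the left side equals
\[
ke^2-2(1-p)ez+\big(\Lambda^2(p^{-2}-1)-2(1-p)\big)z^2 .
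\]
By \eqref{kvalues}, the determinant of this quadratic form in $(e,z)$ is
\[
\frac{1-p}{p^2}\Big(p^3-(1+2k)p^2+k\Lambda^2p+k\Lambda^2\Big)
=\frac{1-p}{p^2}\,(p-q)^2\Big(p+\frac{q}{2+q}\Big)\ge0 .
\]
Since $k>0$, the form is nonnegative. \QED

\medskip
\textbf{Proof of Lemma 1.}
Eq.~\eqref{oracle} follows from \eqref{identity} and \eqref{program}, so we prove \eqref{program}. After rescaling the observations we may assume $\omega=1$. Write $\kappa=\kappa(\Lambda)$.

\emph{Step 1: reduction to one inequality.}
The product space $\Delta^{\R^M}$ is compact, and each inequality in \eqref{program} defines a closed subset of it. It is therefore enough to satisfy \eqref{program} on an arbitrary finite set $\{z_1,\dots,z_m\}$. This is a finite system $F_j\le0$ of continuous convex inequalities in $(\lambda^1,\dots,\lambda^m)\in\Delta^m$.

Suppose that the system has no solution. The set of vectors that dominate $(F_j)_j$ coordinatewise at some point of $\Delta^m$ is closed and convex, and it does not contain $0$. Strict separation gives a nonnegative combination of the $F_j$ with a positive minimum on $\Delta^m$. The $F_j$ are bounded, so all coefficients can be made strictly positive.

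To rule this out, it suffices to find, for any $\mu_\alpha>0$ and $w_{\alpha\beta}=w_{\beta\alpha}>0$ ($\alpha\neq\beta$), a point of $\Delta^m$ at which
\[
T\triangleq\sum_\alpha\mu_\alpha\big(Q(z_\alpha,\lambda^\alpha)-\kappa^2d(z_\alpha)^2\big)
+\sum_{\alpha<\beta}w_{\alpha\beta}\big(\|\bar x(\lambda^\alpha)-\bar x(\lambda^\beta)\|^2-\Lambda^2\|z_\alpha-z_\beta\|^2\big)\le0 .
\]

\emph{Step 2: the kernel.}
For $m$-tuples of scalars or of vectors, define
\[
\ip{f}{g}_\mu\triangleq\sum_\alpha\mu_\alpha\ip{f_\alpha}{g_\alpha},\qquad
(Lf)_\alpha\triangleq\frac1{\mu_\alpha}\sum_{\beta\ne\alpha}w_{\alpha\beta}(f_\alpha-f_\beta).
\]
The matrix $L$ is self-adjoint for this inner product, and
$\ip{f}{Lf}_\mu=\sum_{\alpha<\beta}w_{\alpha\beta}\|f_\alpha-f_\beta\|^2\ge0$. Let
\[
P\triangleq(I+L)^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty s^{-1/2}e^{-s}e^{-sL}\,ds .
\]
For large $b$ the matrix $bI-L$ has nonnegative entries. Hence so do $e^{-sL}=e^{-sb}e^{s(bI-L)}$ and $P$. Since $L$ annihilates constants and $P$ is self-adjoint,
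\begin{equation}
\sum_\beta P_{\alpha\beta}=1,\qquad\sum_\alpha\mu_\alpha P_{\alpha\beta}=\mu_\beta .
\label{stochastic}
\end{equation}
For each $\beta$ choose an index $i(\beta)$ with $\|z_\beta-y^{i(\beta)}\|=d(z_\beta)$, and set
\[
v_\beta\triangleq y^{i(\beta)},\qquad u_\beta\triangleq x^{i(\beta)},\qquad
\lambda^\alpha_i\triangleq\sum_{\beta:\,i(\beta)=i}P_{\alpha\beta}.
\]
Then $\lambda^\alpha\in\Delta$, $\bar x(\lambda^\alpha)=(Pu)_\alpha$, and $\sum_\alpha\mu_\alpha d(z_\alpha)^2=\|z-v\|_\mu^2$.

\emph{Step 3: the labels cancel.}
By \eqref{defQ} and \eqref{stochastic},
\[
\sum_\alpha\mu_\alpha Q(z_\alpha,\lambda^\alpha)
=\|Pu\|_\mu^2+\|z\|_\mu^2+\|v\|_\mu^2-2\ip{z}{Pv}_\mu-\|u\|_\mu^2 .
\]
The terms of $T$ that involve $u$ add up to
\[
\|Pu\|_\mu^2+\ip{Pu}{LPu}_\mu-\|u\|_\mu^2=\ip{u}{(P(I+L)P-I)u}_\mu=0 .
\]
Therefore
\[
T=\|z\|_\mu^2+\|v\|_\mu^2-2\ip{z}{Pv}_\mu-\kappa^2\|z-v\|_\mu^2-\Lambda^2\ip{z}{Lz}_\mu .
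\]
Expand each coordinate of $z$ and $v$ in a $\mu$-orthonormal eigenbasis of $L$. On each basis vector, $P$ has an eigenvalue $p\in(0,1]$ and $L$ has the eigenvalue $p^{-2}-1$. Thus $T$ is a sum of terms, each of which is nonpositive by \eqref{scalar}. \QED

\medskip
\textbf{Proof of Theorem 1.}
Apply Lemma~1 to the pairs $(\Ac x^i,x^i)$ with $x^i\in\Omega$. For $x\in\SigS$ and $y=\Ac x$, the maximum in \eqref{oracle} is at most $\delta^2$ by \eqref{lipset}. This proves (ii), and (i) is the case $d_\Omega(\Ac x)=0$. \QED

\medskip
\textbf{Proof of Theorem 2.}
By continuity, choose $\gamma\in(0,1)$ with $\gamma\kappa(\Lambda/\gamma)>\kappa'$. Let $\Lambda_1=\Lambda/\gamma>1$, and let $t,a,\xi,\zeta$ be the numbers \eqref{params} for $\Lambda_1$. The operator will be linear, so we may rescale signals, observations and $\delta$ by a common factor and assume $h=1-t$.

\emph{Step 1: from labelings to signals.}
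Let $\tau=\omega\sqrt{1-\gamma}$ and $Ax=\tau^{-1}(x_1,\dots,x_M)$. For $y\in\R^M$ and $f\in\R^2$, the signal
\[
X(y,f)\triangleq(\tau y,\ \omega\gamma f,\ 0)\in\R^N
\]
has observation $y$. Call a labeling $f:Y\to\R^2$ \emph{admissible} if $\gamma\|f(y)-f(y')\|^2\le\|y-y'\|^2$ on $Y$. Since $\tau^2+\omega^2\gamma=\omega^2$, the signals $X(y,f(y))$ then form an $(A^{-1},\omega,0)$-Lipschitz set.

Put $\zeta_\delta=\sqrt{\zeta^2+\delta^2/(\omega\gamma)^2}$. Suppose that an admissible labeling takes the value $(\sigma\xi,s\zeta)$ at some point, and that its second coordinate satisfies $sf_2\ge0$ everywhere. For $r\ge0$ we have $(\zeta_\delta-r)^2\le(\zeta-r)^2+\zeta_\delta^2-\zeta^2$. Hence changing that one label to $(\sigma\xi,s\zeta_\delta)$ produces an $(A^{-1},\omega,\delta)$-Lipschitz set.

\emph{Step 2: a pair of observations forces an error.}
Let $G$ be $\Lambda\omega$-Lipschitz and let $\|y^+-y^-\|=2t$. The map $H=(G_{M+1},G_{M+2})/(\omega\gamma)$ is $\Lambda_1$-Lipschitz. As in the Example, there are signs $\sigma,s$ with $\sigma H_1(y^\sigma)\le\Lambda_1t$ and $sH_2(y^\sigma)\le0$. For $x^*\triangleq X(y^\sigma,(\sigma\xi,s\zeta_\delta))$, Eq.~\eqref{gap} gives
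\begin{equation}
\|G(Ax^*)-x^*\|^2\ge\omega^2\gamma^2\big((\xi-\Lambda_1t)^2+\zeta_\delta^2\big)
=\gamma^2\kappa(\Lambda_1)^2\omega^2h^2+\delta^2>\epsilon^2 .
\label{forced}
\end{equation}
To prove (i), take a unit vector $e\in\R^M$, and let $\Omega=\{X(e,(a,0)),X(-e,(-a,0))\}$ and $y^\pm=\pm te$. Then $d_\Omega(Ax^*)=h$, and $\Omega\cup\{x^*\}$ is $(A^{-1},\omega,\delta)$-Lipschitz by \eqref{rim} and Step~1. The remaining steps prove (ii).

\emph{Step 3: a code.}
We identify words of $\mathbb F_2^M$ with subsets of $\{1,\dots,M\}$. Let $\eta=(1-\gamma)/2$ and $\beta=2^{-2/\eta}<1/16$, and let $w$ be the largest odd integer not exceeding $\beta M$. We claim that for large $M$ there is a linear code $\mathcal C\subseteq\mathbb F_2^M$ such that

\hspace{10pt}(a) every nonzero word of $\mathcal C$ has weight at least $(1-\eta)w$;

\hspace{10pt}(b) the set $\mathcal D$ of words of $\mathcal C$ of weight exactly $w$ has at least $2^{\eta w/4-1}$ elements;

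\hspace{10pt}(c) $|g\cap g'|\le\eta w$ for all distinct $g,g'\in\mathcal D$.

Let $B=\binom Mw\ge2^w$. Choose an integer $r\ge0$ such that $K\triangleq2^{-r}B$ lies in $[2^{\eta w/4},2^{\eta w/4+1})$, and let $\mathcal C$ be the kernel of a uniformly random binary $r\times M$ matrix. Each nonzero word belongs to $\mathcal C$ with probability $2^{-r}$, and these events are pairwise independent. By Chebyshev's inequality, (b) fails with probability at most $4/K$.

Since $\binom M{j-1}\le\frac12\binom Mj$ for $j\le w$, at most $2^{1-\eta w}B$ words have weight less than $(1-\eta)w$. So (a) fails with probability at most $2^{1-\eta w}K$. For a fixed word of weight $w$, the fraction of words of weight $w$ that meet it in at least $j=\lceil\eta w\rceil$ places is at most $\binom wj(w/M)^j\le2^w\beta^{\eta w}=2^{-w}$. So (c) fails with probability at most $2^{-w}K^2$. All three probabilities tend to zero as $M\to\infty$, which proves the claim.

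\emph{Step 4: the observation set.}
For $u\in\mathcal C$ and $g\in\mathcal D\cup\{\varnothing\}$, define $y(u,g)\in\R^M$ by
\[
y(u,g)_j\triangleq\frac{(-1)^{u_j}}{\sqrt w}\cdot
\begin{cases}t,&j\in g,\\ 1,&j\notin g.\end{cases}
\]
These points are distinct. Let $Y$ be the set of all of them. The $n=|\mathcal C|$ points $y(u,\varnothing)$ form an $h$-net of $Y$.

For $g\in\mathcal D$, call $y(u,g)$ and $y(u+g,g)$ \emph{partners}. They are at distance $2t$, and the weights of $u$ and $u+g$ have opposite parities because $w$ is odd. There are $n|\mathcal D|/2$ disjoint pairs of partners. By (b), this number exceeds $e^{cM}n$ for $c=\eta\beta/8$ and all large $M$.

Let $D$ be the distance between two distinct points $y(u,g)$ and $y(u',g')$ that are not partners. Then
\begin{equation}
D^2\ge
\begin{cases}
(1-t)^2,&\text{if $u=u'$ and one of $g,g'$ is empty},\\
2\gamma(1-t)^2,&\text{if $u=u'$ and $g,g'\in\mathcal D$},\\
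\gamma(1+t)^2,&\text{if }u\ne u'.
\end{cases}
\label{distances}
\end{equation}
Indeed, if $u=u'$ then $D^2=(1-t)^2|g+g'|/w$, and the first two cases follow, using (c) for the second.

Now let $v=u+u'\ne0$. If $g\ne g'$, or if both are empty, then by (a) and (c) the set $v\setminus(g\cap g')$ has at least $(1-2\eta)w=\gamma w$ elements. Each of them contributes at least $(1+t)^2/w$ to $D^2$. If $g=g'\in\mathcal D$, then $v\ne g$ because the points are not partners. Applying (a) to $v$ and $v+g$ gives $|v\setminus g|=(|v|+|v+g|-w)/2\ge\gamma w/2$. Hence
\[
D^2=\frac{4(1-t^2)|v\setminus g|+4t^2|v|}{w}\ge\gamma(2+2t^2)\ge\gamma(1+t)^2 ,
\]
and \eqref{distances} is proved.

\emph{Step 5: the adversary.}
Define
\[
f^0(y(u,\varnothing))\triangleq\big((-1)^{|u|}a,\,0\big),\qquad
f^0(y(u,g))\triangleq\big((-1)^{|u|}t,\,0\big)\quad(g\in\mathcal D).
\]
Labels of partners differ by $2t$. In the three cases of \eqref{distances}, labels differ by $a-t\le1-t$, by $0$, and by at most $2a\le1+t$, respectively. So $f^0$ is admissible.

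Run the learner on the signals $X(y,f^0(y))$, and let $G$ be its output. There is a pair of partners neither of which was queried. Name them $y^+$ and $y^-$ so that $f^0(y^\pm)=(\pm t,0)$, and take $\sigma,s$ from Step~2.

On $Y\setminus\{y^{-\sigma}\}$, let $f$ agree with $f^0$ except that $f(y^\sigma)=(\sigma\xi,s\zeta)$. By \eqref{rim}, the squared distance from the new label to another label is, in the three cases of \eqref{distances}, at most
\[
(\xi-a)^2+\zeta^2=(1-t)^2,\qquad(\xi-t)^2+\zeta^2\le2(1-t)^2,\qquad(\xi+a)^2+\zeta^2=(1+t)^2 .
\]
So $f$ is admissible. Extend it to $y^{-\sigma}$ by Kirszbraun's theorem, and project the new value onto the half-plane $\{sf_2\ge0\}$. This half-plane contains all the other labels, so $f$ remains admissible.

Step~1 now gives an $(A^{-1},\omega,\delta)$-Lipschitz set that has observation set $Y$ and contains $x^*$. It has one signal for each observation and returns the same answers to all the queries. The learner therefore outputs $G$ on this set too, and \eqref{forced} completes the proof. \QED

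\medskip
\textbf{Proof of Corollary 1.}
The proof of Lemma~1 is valid in Hilbert spaces, because after the compactness argument only finitely many vectors are involved. Fix $y^0\in E$. For each finite $E'\subseteq E$ containing $y^0$, Lemma~1 gives a $\Lambda$-Lipschitz map $G_{E'}$ with
$\|G_{E'}(y)-F(y)\|\le\kappa(\Lambda)\operatorname{dist}(y,E')$ for all $y$ and all $1$-Lipschitz extensions $F$. By \eqref{oracle}, $G_{E'}=f$ on $E'$.

Thus $G_{E'}(y)$ lies in the weakly compact ball with center $f(y^0)$ and radius $\Lambda\|y-y^0\|$. Direct the sets $E'$ by inclusion. By Tychonoff's theorem, a subnet converges weakly at every $y$ to a map $G$. Norms are weakly lower semicontinuous and $\operatorname{dist}(y,E')\to\operatorname{dist}(y,E)$, so $G$ has the required properties.

For optimality, place the Example for some $\Lambda_1>\Lambda$ on a line of $\mathcal H_1$ and a plane of $\mathcal H_2$. By Kirszbraun's theorem, each of its four alternatives is the value of some $F$. The orthogonal projection of $G$ onto the plane is $\Lambda_1$-Lipschitz, so by \eqref{gap} the constant is at least $\kappa(\Lambda_1)$. Let $\Lambda_1$ decrease to $\Lambda$. \QED

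\medskip
\textbf{Proof of Theorem 3.}
Every $x$ has the orthogonal decomposition $x=A^+Ax+V_2V_2^Tx$, and $(A^+)^TA^+=(AA^T)^{-1}$. For $x,x'\in\SigS$ and $e=A(x-x')$, Eq.~\eqref{lipset} therefore gives
\begin{equation}
\|V_2^T(x-x')\|^2\le\omega^2\|e\|^2-\|A^+e\|^2+\delta^2\le\|We\|^2+\delta^2 .
\label{kernel}
\end{equation}
Let $G$ be given by Lemma~1, with $\omega$ and $\Lambda$ there equal to $1$, for the pairs $(WAx',V_2^Tx')$, $x'\in\Omega$. Since $\|R(Ax)-x\|=\|G(WAx)-V_2^Tx\|$, (ii) follows from \eqref{oracle} and \eqref{kernel}. Statement (iii) holds because $AA^+=I$ and $AV_2=0$. For (i),
\[
\|R(y)-R(y')\|^2\le\|A^+(y-y')\|^2+\|W(y-y')\|^2 ,
\]
and the largest eigenvalue of $(AA^T)^{-1}+W^2$ is $\max\{\omega^2,\|A^+\|^2\}$.

Now let $\omega>\|A^+\|$. Then $W$ is invertible and $(AA^T)^{-1}+W^2=\omega^2I$. In the coordinates $(WAx,V_2^Tx)$, the $(A^{-1},\omega,0)$-Lipschitz sets are exactly the graphs of $1$-Lipschitz maps from subsets of $\R^M$ to $\R^{N-M}$. If $R$ satisfies (i) and (iii), then $z\mapsto V_2^TR(W^{-1}z)$ is $1$-Lipschitz. When $N-M\ge2$, the Example with $\Lambda$ decreasing to $1$ shows that no constant below $\kappa(1)^2=4/3$ is possible. \QED

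\medskip
\textbf{Proof of Property 3.}
Assume $\omega=1$. As a function of $\lambda$, $J$ is the sum of an affine function and $\|\bar x(\lambda)\|^2+\|\bar y(\lambda)\|^2$. A minimizer $\lambda$, with averages $\bar x,\bar y$, therefore satisfies
\begin{equation}
J(y,\lambda')\ge J(y,\lambda)+\|\bar x(\lambda')-\bar x\|^2+\|\bar y(\lambda')-\bar y\|^2\quad\text{for all }\lambda'\in\Delta .
\label{growth}
\end{equation}
We first recall the argument for the known Lipschitz bound \cite{alm,bateni}. Let $\lambda'$ be a minimizer for $y'$, with averages $\bar x',\bar y'$. The only term of $J$ that couples $y$ and $\lambda$ is $-4\ip{y}{\bar y(\lambda)}$. Adding \eqref{growth} to its counterpart for $y'$ gives
\[
\|\bar x-\bar x'\|^2\le2\ip{y-y'}{\bar y-\bar y'}-\|\bar y-\bar y'\|^2\le\|y-y'\|^2 .
\]
So $G_0$ is well defined and $1$-Lipschitz.

For the error bound, let $y=\Ac x$, $d=d_\Omega(y)=\|y-y^i\|$, $\rho=\|\bar x-x^i\|$ and $\varepsilon=\|\bar x-x\|$. Take for $\lambda'$ the $i$-th vertex of $\Delta$, where $J=2d^2$. By \eqref{identity} and \eqref{growth},
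\[
\varepsilon^2\le Q(y,\lambda)\le2d^2-\|y-\bar y\|^2-\|y^i-\bar y\|^2-\rho^2\le\tfrac32d^2-\rho^2 .
\]
Also $\varepsilon\le d+\rho$. If $\varepsilon>d$, it follows that $\varepsilon^2+(\varepsilon-d)^2\le\frac32d^2$. In either case $\varepsilon\le\frac{1+\sqrt2}{2}d$.

Finally, let $N=M=1$, and let $A$ map the signals $-\frac12,\frac12,1$ to $-1,1,\frac12$. These three signals form an $(A^{-1},1,0)$-Lipschitz set. Take $\Omega=\{-\frac12,\frac12\}$ and $y=\frac12$. Then $\bar x=\bar y/2$ and $J=2(\frac12-\bar y)^2+\frac34(1-\bar y^2)$, which is minimized at $\bar y=\frac45$. So $G_0(y)=\frac25$, and the error at $x=1$ is $\frac35=\frac65d_\Omega(y)$. \QED

\end{document}
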